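# Sparse PCA beyond Low-rank Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Papailiopoulos, Dimakis and Korokythakis showed that a search of the top $d$ eigenvectors of an $n\times n$ positive semidefinite matrix yields a $k$-sparse principal component with additive error at most $\lambda_{d+1}$. We improve this guarantee in two ways.

First, with $k$ features we reduce the error, to first order, to $\psi(k/n)\lambda_{d+1}$ for an explicit function $\psi<1$. For example, $\psi(1/2)\approx0.18$. For every fixed $k/n$, any smaller constant is NP-hard to achieve.

Second, we remove the error altogether at a small cost in sparsity. If $0<\lambda_{d+1}<\mathrm{OPT}$, we reach the optimal $k$-sparse variance OPT with $\lceil k/(1-\lambda_{d+1}/\mathrm{OPT})\rceil$ features, in polynomial time for fixed $d$. With a further factor $1+\eta$ in the sparsity, the degree of the polynomial is independent of $d$. The factor $1/(1-\lambda_{d+1}/\mathrm{OPT})$ is also NP-hard to improve.

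## 1 Introduction

The direction of largest variance in a data set is the top eigenvector of its covariance matrix $A$. This vector is easy to compute, but it usually mixes all $n$ features and is hard to interpret. Sparse principal component analysis asks for a direction of large variance that uses few features.

### 1.1 Sparse PCA

For $A\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, let

$$\mathrm{OPT}=\max\{x^TAx:\ \|x\|_2=1,\ \|x\|_0\le k\}.$$

It suffices to choose a support $T$. The best variance on $T$ is $\mathrm{val}(T)=\lambda_1(A_T)$, the top eigenvalue of the principal submatrix indexed by $T$.

The problem is NP-hard. The main theorem of Papailiopoulos, Dimakis and Korokythakis (2013) finds, in time $n^{O(d)}$, a support of size $k$ with

$$\mathrm{val}(T)\ge(1-\epsilon)\,\mathrm{OPT},\qquad \epsilon:=\frac{\lambda_{d+1}}{\mathrm{OPT}}\le\min\Big\{\frac nk\frac{\lambda_{d+1}}{\lambda_1},\ \frac{\lambda_{d+1}}{\max_iA_{ii}}\Big\}.\tag{1}$$

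We ask how much of this loss is necessary.

### 1.2 Overview of main results

Let $\delta=k/n$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define

$$J(z)=\phi(\Phi^{-1}(z)),\qquad \psi(\delta)=1-\delta-\frac{J(\delta)^2}{\delta}.$$

#### 1.2.1 The optimal constant

Up to an arbitrarily small additive term, we replace the relative error $\epsilon$ in (1) by

$$\min\{(1-\delta)\epsilon,\ \ \psi(\delta)\epsilon+8\epsilon^2\}.$$

| $\delta$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| $\psi(\delta)$ | 0.919 | 0.592 | 0.346 | 0.182 | 0.066 |

For every rational $\delta$, it is NP-hard to lower the coefficient $\psi(\delta)$. Since $\psi(\delta)\to1$ as $\delta\to0$, a substantial gain at small $\delta$ requires extra features.

#### 1.2.2 No loss with a few more features

About $\epsilon k/(1-\epsilon)$ extra features suffice to obtain $\mathrm{val}(T)\ge\mathrm{OPT}$, with no error term. This number is optimal as $\delta\to0$. Under a power-law spectrum at linear sparsity, where (1) gives an approximation scheme, we reach the optimum itself with $\lceil(1+\eta)k\rceil$ features.

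#### 1.2.3 Algorithmic details

The candidate supports behind (1) depend only on the top $d$ eigenpairs. We also enumerate directions in their span, but for each direction we solve a convex program that retains the rest of the matrix. Its solution is a fractional support, which we round. For the exact guarantee we add an elimination step, after which a coarse enumeration suffices.

### 1.3 Related Work

Sparse PCA is solvable in polynomial time in fixed rank (Asteris et al., 2011; Del Pia, 2022). Asteris et al. (2015) accelerate the search behind (1) with a net. Their error is a sparse eigenvalue of the discarded matrix, which can equal $\lambda_{d+1}$. To our knowledge, (1) has remained the best error bound in terms of $\lambda_{d+1}$; Del Pia and Zhou (2025) give a recent account.

Without spectral assumptions, Chan et al. (2016) obtain the ratio $n^{-1/3}$. They show that some constant ratio is NP-hard, and that every constant is hard under the Small-Set Expansion Hypothesis (SSEH). Chowdhury et al. (2020) and Iakovidis and Pensia (2026) allow polynomially larger supports and still lose variance.

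For convex objectives with condition number $\kappa$, sparsity $O(\kappa k)$ suffices to approach the best $k$-sparse value (Liu and Barber, 2018; Axiotis and Sviridenko, 2021). The exponent of $\kappa$ is optimal under SSEH (Lin et al., 2026). Our objective is nonconvex, and $1/(1-\epsilon)$ plays the role of $\kappa$.

We use several known ideas.

- Our first relaxation uses the $k$-support norm (Argyriou et al., 2012). It splits the spectrum at a threshold and enumerates only the nonconcave part, as in Vavasis (1992) and Dey et al. (2018).
- Our second uses the conditioning of Barak et al. (2011) and Raghavendra and Tan (2012), and the rounding of the latter. Its analysis builds on the $2/\pi$ theorem of Nesterov (1998).
- The elimination step combines greedy regression (Natarajan, 1995), peeling (Agarwal et al., 2008), barycentric spanners (Awerbuch and Kleinberg, 2008) and random sampling (Clarkson, 1987).
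- The hardness proof starts from Guruswami et al. (2016) and Briët et al. (2014), and adds an all-ones matrix as Chan et al. do. Tight results under cardinality constraints often assume SSEH (Ghoshal and Lee, 2023). We avoid it with a symmetric tensor construction.

## 2 Sparse PCA beyond Low-rank Approximations

Throughout, $A\ne0$ is rational, $1\le k,d<n$, and $\eta\in(0,1)$ is rational. The input has $L$ bits. We write $x_*$ for an optimal vector and $S$ for a set of size $k$ containing its support. The vector $x_T$ is the restriction of $x$ to $T$, padded with zeros when needed.

A *$\gamma$-net* is a set of $(2/\gamma)^{O(d)}$ unit vectors that contains, for each $u\in\mathbb R^d$, some $c$ with $c^Tu\ge\sqrt{1-\gamma}\,\|u\|$. We describe eigendecompositions, convex programs and Gaussian samples as exact. They are used only where the analysis has slack, so polynomial precision suffices.

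### 2.1 Proposed Algorithms

Our algorithms share the following outline.

**Step 1:** *Guess a target variance $\lambda$ and a direction.* We divide $A$ by $\lambda$ and take the direction from a net of the top eigenspace.

**Step 2:** *Compute a fractional support.* We find $z\in[0,1]^n$ by a convex program involving the whole matrix.

**Step 3:** *Round.* We convert $z$ into a support by truncation or by Gaussian thresholding (Section 3).

**Output:** the support of largest value among those within the size limit.

**Elimination Step:** For the exact guarantee, we first list candidate sets of heavy features. We commit to each set in turn and remove it by a Schur complement, before choosing a direction (Appendix B).

### 2.2 Approximation Guarantees

**Theorem 1.**

(a) *For every integer $s\in[k,n]$, a deterministic algorithm finds in time $(2/\eta)^{O(d)}\mathrm{poly}(L)$ a support with $|T|\le s$ and*
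$$\mathrm{val}(T)\ge\min\Big\{1-\eta,\ \frac sk\big(1-(1-\delta)\epsilon-\eta\big)\Big\}\,\mathrm{OPT}.$$

(b) *A randomized algorithm finds in time $(2/\eta)^{O(d)}L^{\mathrm{poly}(1/(\eta\delta))}$, with probability at least $0.99$, a support with $|T|\le k$ and*
$$\mathrm{val}(T)\ge\big(1-\psi(\delta)\epsilon-8\epsilon^2-\eta\big)\,\mathrm{OPT}.$$

**Theorem 2.** *Let $s$ be an integer with $s\,(1-(1-\delta)\epsilon)\ge(1+\eta)k$. A support with*
$$|T|\le s\qquad\text{and}\qquad\mathrm{val}(T)\ge\mathrm{OPT}$$
*can be found deterministically in time $(n/\eta)^{O(d)}\mathrm{poly}(L)$. It can also be found, with probability at least $0.99$, in time $\big(\frac{2ds}{\eta k}\big)^{O(d)}\mathrm{poly}(L)$.*

**Theorem 3.** *Let $d=1$. The following tasks are NP-hard, even on instances where $\delta$ and $\epsilon$ equal the stated constants. All constants are rational.*

(a) *Fix $\delta\in(0,1)$ and $c<\psi(\delta)$, and then any sufficiently small $\epsilon>0$. Find $T$ with $|T|\le k$ and $\mathrm{val}(T)\ge(1-c\epsilon)\mathrm{OPT}$.*

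(b) *Fix $\epsilon\in(0,1)$, $C\ge1$ and $\rho$ with $\max\{C(1-\epsilon),\epsilon\}<\rho\le1$, and then any sufficiently small $\delta>0$. Find $T$ with $|T|\le Ck$ and $\mathrm{val}(T)\ge\rho\,\mathrm{OPT}$.*

The proofs are in Appendices A, B and C. Theorem 3(a) matches Theorem 1(b) to first order in $\epsilon$. As $\delta\to0$, Theorem 3(b) matches Theorem 2, and for $\epsilon\le1/2$ it matches the whole trade-off in Theorem 1(a).

**Corollary 1.** *If $0<\epsilon<1$, then any size limit $s\ge\lceil k/(1-\epsilon)\rceil$ suffices to reach OPT in deterministic time $n^{O(d)}\mathrm{poly}(L)$.*

*Proof.* Here $s\ge k+1$ and $s\epsilon\le s-k$. Hence $s(1-(1-\delta)\epsilon)\ge k+\delta(s-k)\ge(1+1/n)k$, and Theorem 2 applies with $\eta=1/n$. ∎

**Corollary 2.** *Fix $\alpha,\delta,\eta>0$, and suppose $\lambda_i\le\lambda_1i^{-\alpha}$ for all $i$. Then $\lceil(1+\eta)k\rceil$ features suffice to reach OPT in randomized polynomial time. The degree of the polynomial is an absolute constant.*

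*Proof.* By (1), $d=\lceil(4/(\eta\delta))^{1/\alpha}\rceil$ gives $\epsilon\le\eta/4$. Apply Theorem 2 with $\eta/2$. ∎

## 3 The Rounding Algorithms

We begin with the simpler of the two roundings, which uses only a fractional support. The second also uses correlations between features.

### 3.1 Rounding by truncation

For $z\in[0,1]^n$ let $N_z(x)=\sum_ix_i^2/z_i$, where $0/0=0$ and $a/0=\infty$ for $a>0$.

**Lemma 1.** *Let $B\succeq0$, $x^TBx>0$, and $p\in[0,1]^n$ with $\sum_ip_i\le s$. Let $T$ index the $s$ entries of $Bx$ of largest magnitude. Then $\lambda_1(B_T)\ge x^TBx/N_p(x)$.*

*Proof.* Put $g=Bx$. Two applications of Cauchy–Schwarz give
$$(x^TBx)^2\le N_p(x)\sum_ip_ig_i^2\le N_p(x)\|g_T\|^2,$$
$$\|g_T\|^4=(g_T^TBx)^2\le\lambda_1(B_T)\,\|g_T\|^2\,x^TBx.$$
Combining them proves the claim. ∎

In particular, a support $T'$ with $|T'|\ge s$ can be replaced by one of size $s$ and value at least $(s/|T'|)\,\mathrm{val}(T')$.

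For $\theta\in[0,1)$ define
$$p_\theta(z)=\frac z{1-\theta+\theta z}.$$
This function is increasing and concave, with $p_\theta(0)=0$ and $p_\theta(1)=1$. Applying it entrywise, we have
$$N_{p_\theta(z)}(x)=\theta\|x\|^2+(1-\theta)N_z(x),\qquad n\,p_\theta(\delta)=\frac k{1-(1-\delta)\theta}.\tag{2}$$
The term $\theta\|x\|^2$ absorbs every eigenvalue below $\theta$. This leaves only $d$ nonconcave directions in the following search.

**Lemma 2.** *Let $B\succeq0$ have at most $d$ eigenvalues above $\theta$, and let $\gamma\in(0,1)$. Suppose some $y\ne0$ and $z\in[0,1]^n$ with $\sum_iz_i\le k'$ satisfy*
$$(1-\gamma)\,y^TBy\ge\theta\|y\|^2+(1-\theta)N_z(y).$$
*Then, in $(2/\gamma)^{O(d)}$ times polynomial time, we can find $x\neq0$ and $z'\in[0,1]^n$ with $\sum_iz'_i\le k'$ and $x^TBx\ge N_{p_\theta(z')}(x)$.*

*Proof.* Split $B-\theta I=UU^T-B_-$ into its positive and negative parts, where $U$ has $d$ columns. Note that $UU^T\preceq B$. For each $c$ in a $\gamma/2$-net, solve the second-order cone program
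$$\max\Big\{c^TU^Tx-\sqrt{x^TB_-x+1-\theta}\ :\ N_{z'}(x)\le1,\ z'\in[0,1]^n,\ \sum_iz'_i\le k'\Big\}.$$
Scale $y$ so that $N_z(y)=1$. Some $c$ in the net has $c^TU^Ty\ge0$ and
$$(c^TU^Ty)^2\ge\|U^Ty\|^2-\tfrac\gamma2y^TBy\ge y^TB_-y+1-\theta+\tfrac\gamma2y^TBy.$$
Since $(c^TU^Ty)^2\le y^TBy$ and $y^TBy\ge1-\theta$, the optimum for this $c$ is at least $\gamma\sqrt{1-\theta}/4$. So we find a feasible point with nonnegative objective. It satisfies
$$x^TBx-\theta\|x\|^2\ge1-\theta\ge(1-\theta)N_{z'}(x),$$
and (2) completes the proof. ∎

### 3.2 Gaussian rounding

Let $\sigma(z)=\sqrt{z(1-z)}$. Suppose we have $z\in[0,1]^n$ and $\Sigma\succeq0$ with $\Sigma_{ii}=\sigma(z_i)^2$. Write $\Sigma_{ij}=\sigma(z_i)\sigma(z_j)C_{ij}$ for a correlation matrix $C$. Draw $g\sim\mathcal N(0,C)$ and set
$$\hat z_i=\mathbf 1\big[g_i\ge\Phi^{-1}(1-z_i)\big].$$
Then $\mathbb E\hat z=z$. Let $\hat\Sigma$ be the covariance matrix of $\hat z$. For $\beta\in[0,1)$ put
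$$h_\beta(z)=\frac{(\sigma(z)-\beta J(z))^2}{1-\beta^2}.$$

**Lemma 3.** *We have $|\hat\Sigma_{ij}|\le|\Sigma_{ij}|$. If $0\preceq M\preceq\mathrm{Diag}(w)$, then*
$$\langle M,\Sigma-\hat\Sigma\rangle\le\sum_iw_i\,h_\beta(z_i).$$

*Proof.* Write $\sigma_i=\sigma(z_i)$ and $J_i=J(z_i)$. Let $a_{il}$ be the orthonormal Hermite coefficients of $\hat z_i$ as a function of $g_i$. Then
$$a_{i1}=J_i,\qquad\sum_{l\ge1}a_{il}^2=\sigma_i^2,\qquad\hat\Sigma_{ij}=\sum_{l\ge1}a_{il}a_{jl}C_{ij}^l.$$
Cauchy–Schwarz gives the first claim.

By the Schur product theorem, each $l$ contributes a positive semidefinite matrix. Hence $\Sigma-\hat\Sigma\preceq[(\sigma_i\sigma_j-J_iJ_j)C_{ij}]$. Next,
$$(1-\beta^2)(\sigma_i\sigma_j-J_iJ_j)=(\sigma_i-\beta J_i)(\sigma_j-\beta J_j)-(\beta\sigma_i-J_i)(\beta\sigma_j-J_j).$$
So $\Sigma-\hat\Sigma\preceq DCD/(1-\beta^2)$, where $D=\mathrm{Diag}(\sigma_i-\beta J_i)$. The right side is positive semidefinite with diagonal $h_\beta(z_i)$, which gives the second claim. ∎

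The next lemma, proved in Appendix D, shows that $\sum_ih_\beta(z_i)$ is largest when the fractional support is uniform.

**Lemma 4.** *Let $\beta_0=\sqrt{2/\pi}$. Then $J\le\beta_0\sigma$ on $[0,1]$, and $h_\beta$ is concave for every $\beta\in[0,\beta_0]$.*

We take $\beta=J(\delta)/\sigma(\delta)\le\beta_0$ and write $h=h_\beta$. Then $h(\delta)=\sigma(\delta)^2-J(\delta)^2=\delta\psi(\delta)$. Therefore
$$\sum_ih(z_i)\le k\,\psi(\delta)\quad\text{if }\sum_iz_i=k,\qquad\text{and}\qquad h(z)\le\frac{\sigma(z)^2}{1-2/\pi}\le3(1-z).\tag{3}$$

## 4 Conclusions

To first order, the tail of the spectrum costs a polynomial-time algorithm $\psi(k/n)\lambda_{d+1}$ in variance. This cost disappears if we allow a factor $1/(1-\epsilon)$ in sparsity. We have not determined the optimal error beyond first order in $\epsilon$ for fixed $k/n$. The running time in Theorem 1(b) has high degree, and a practical algorithm with the same guarantee remains open.

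# Appendix

## A Approximation Guarantees

Since $\max_iA_{ii}\le\mathrm{OPT}\le n\max_iA_{ii}$, each guess of $\lambda$ below ranges over $O(\eta^{-1}\log n)$ values.

**Proof of Theorem 1(a).** Guess $\lambda$ with $1-\eta\le\lambda/\mathrm{OPT}\le1-\eta/2$, and put $\theta=\lambda_{d+1}/\lambda$.

Suppose $\theta<1$. Lemma 2 applies with $B=A/\lambda$, $y=x_*$, $z=\mathbf 1_S$, $k'=k$ and $\gamma=\eta/2$. By concavity and (2), the entries of $p_\theta(z')$ sum to at most $s_0=k/(1-(1-\delta)\theta)$. Multiply them by $\min\{1,s/s_0\}$ and apply Lemma 1. This gives
$$\mathrm{val}(T)\ge\min\Big\{\lambda,\ \frac sk\big(\lambda-(1-\delta)\lambda_{d+1}\big)\Big\}.$$

If $\theta\ge1$, truncating the full support gives value at least $\frac sn\lambda_1\ge\frac sk\delta\lambda_{d+1}$. This implies the same bound. ∎

**Proof of Theorem 1(b).** We may assume $\epsilon<0.36$, since otherwise the bound is negative. We also assume $\eta\le0.1$ and prove the bound with $O(\eta)$ in place of $\eta$, which suffices.

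*A Boolean problem.* Guess $\lambda$ with $1-2\eta\le\lambda/\mathrm{OPT}\le1-\eta$, and divide $A$ by $\lambda$. Write $A=VV^T+R$, where $VV^T$ is the best rank-$d$ approximation. Then $R\succeq0$ and $\theta:=\|R\|\le\epsilon/(1-2\eta)<1/2$.

For $c$ in an $\eta$-net let $b=Vc$, so that $bb^T+R\preceq A$. Fix a choice of $c$ for which $x_*^T(bb^T+R)x_*\ge1$.

If the $k$ largest numbers $b_i^2$ sum to at least 1, their indices have value at least 1 and we are done. Assume otherwise, and let $t$ be the $k$-th largest. Then $kt\le1$ and $\|b\|^2\le1/\delta$. Define
$$F(z)=\sum_ib_i^2z_i+z^TMz,\qquad M=\mathrm{Diag}(b)\,R\,\mathrm{Diag}(b)\preceq\theta\,\mathrm{Diag}(b_i^2).$$
The Rayleigh quotient of a nonzero $b_T$ is at least $\|b_T\|^2+b_T^TRb_T/\|b_T\|^2$. Thus
$$\mathrm{val}(T)\ge\min\{1,F(\mathbf 1_T)\}.\tag{4}$$
Conversely, $I-R_S-b_Sb_S^T$ is not positive definite, so $b_S^T(I-R_S)^{-1}b_S\ge1$. Since $(I-R_S)^{-1}\preceq I+R_S+2\theta^2I$ and $\|b_S\|\le1$, we get $F(\mathbf 1_S)\ge1-2\theta^2$.

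*The relaxation.* Let $r=\lceil4(\eta\delta)^{-6}\rceil$. Solve the degree-$(2r+4)$ sum-of-squares relaxation of maximizing $F$ over Boolean vectors with sum $k$. Choose a number of rounds uniformly from $\{0,\dots,r-1\}$. In each round, pick a uniformly random variable, sample it from its marginal, and condition on the outcome.

Let $z$ and $\Sigma$ be the resulting mean and covariance. They satisfy the assumptions of Section 3.2, and $\sum_iz_i=k$. Conditioning preserves the objective in expectation. Each round lowers $\mathrm{tr}\,\Sigma\le n$ by at least $\frac1n\sum_{ij}\Sigma_{ij}^2$ in expectation, so $\mathbb E\sum_{ij}\Sigma_{ij}^2\le n^2/r$. Hence
$$\mathbb E\big[F(z)+\langle M,\Sigma\rangle\big]\ge1-2\theta^2,\qquad\mathbb E\sum_{ij}|\Sigma_{ij}|\le n^2/\sqrt r.\tag{5}$$

*The rounding loss.* We have $\langle M,zz^T+\Sigma\rangle\le\theta\sum_ib_i^2z_i\le\theta$. So (5) gives $\mathbb E\sum_ib_i^2z_i\ge1-2\theta$. Moreover,
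$$\sum_i(b_i^2-t)_+(1-z_i)\le\sum_i(b_i^2-t)_+-\sum_i(b_i^2-t)z_i\le1-\sum_ib_i^2z_i.$$
Using $b_i^2\le t+(b_i^2-t)_+$ and both parts of (3), we obtain
$$\mathbb E\sum_ib_i^2h(z_i)\le tk\,\psi(\delta)+6\theta\le\psi(\delta)+6\theta.$$
Given $(z,\Sigma)$, the mean of $F(\hat z)$ is $F(z)+\langle M,\hat\Sigma\rangle$. Lemma 3 and (5) now give
$$\mathbb EF(\hat z)\ge v:=1-\psi(\delta)\theta-8\theta^2.$$

*The support size.* We may assume $v>2\eta$. By Lemma 3, (5) and Chebyshev's inequality, $\sum_i\hat z_i>(1+\eta)k$ has probability at most $\eta\delta/2$. Let $X=F(\hat z)$ outside this event and $X=0$ on it. Since $0\le F\le2/\delta$, we have $\mathbb EX\ge v-\eta$. It follows that $X>v-2\eta$ with probability at least $\eta\delta/2$.

With probability $0.99$, this occurs in one of $O(1/(\eta\delta))$ independent trials. Then (4) and truncation give a support of size at most $k$ and value at least $(v-2\eta)/(1+\eta)$. Finally, undo the scaling and use $\theta\le\epsilon+O(\eta)$. ∎

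## B Feature Elimination

Lemma 2 needs a margin $\gamma$, while the margin of $x_*$ vanishes as the target approaches OPT. We restore it by removing the heavy features. Two lemmas locate them without knowledge of $x_*$.

**Lemma 5.** *Let $Q$ and $U\in\mathbb Q^{n\times d}$ be rational matrices with $\frac2\kappa I\preceq Q\preceq2I$, and let*
$$f_c(x)=x^TQx-2c^TU^Tx+\|c\|^2.$$
*In time polynomial in $\kappa$ and the input length, we can find a set $K$ of size $O(\kappa d^2k\log(\kappa n))$ with the following property. For every $c\in\mathbb R^d$ and every $k$-sparse $x$, the minimum of $f_c$ over vectors supported on $K$ is at most $f_c(x)$.*

*Proof.* A *spanner* of a set of rows is a linearly independent subset that expresses every row with coefficients in $[-2,2]$. We find one by starting from any basis and swapping in violating rows. Each swap doubles the volume, so this takes polynomial time.

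To *peel* an $n\times d$ matrix, remove a spanner of its remaining rows $4dk$ times. Let $P$ be the set of removed indices. Let $g$ be in the column span, and let $i\notin P$. Every removed layer $Y$ satisfies $g_i^2\le4d\|g_Y\|^2$. Summing over the layers, or choosing a layer that avoids a set $S$ of size $k$, gives
$$k\,g_i^2\le\|g_P\|^2,\qquad g_i^2\le4d\,\|g_{S^c}\|^2.\tag{6}$$

Let $u=Q^{-1}Uc$. Then $f_c(x)$ differs by a constant from $r(x)=(x-u)^TQ(x-u)$. Obtain $K_0$ by peeling $Q^{-1}U$. Given $K_t$, let $w_t$ minimize $r$ on $K_t$. The vector $g=Q(u-w_t)$ is a linear function of $c$. Peel the matrix of this function to get $P$, and set $K_{t+1}=K_t\cup P$. None of these sets depends on $c$.

Fix $x$ supported on a set $S$ of size $k$, and write $r_*=r(x)$ and $r_t=r(w_t)$. By (6),
$$r_0\le2\|u_{K_0^c}\|^2\le8dn\|u_{S^c}\|^2\le4dn\kappa\,r_*.$$
We have $r(w_t+e)=r_t-2g^Te+e^TQe$, and $g$ vanishes on $K_t$. Taking $e=g_P/2$ gives $r_t-r_{t+1}\ge\|g_P\|^2/2$. Taking $e=x-w_t$ and $e=u-w_t$, and using (6), gives
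$$r_t-r_*\le\tfrac\kappa2\|g_S\|^2\le\kappa\|g_P\|^2,\qquad r_t\le\tfrac\kappa2\|g\|^2\le\kappa n\|g_P\|^2.$$
Therefore
$$r_{t+1}-r_*\le\Big(1-\frac1{2\kappa}\Big)(r_t-r_*),\qquad r_{t+1}\le\Big(1-\frac1{2\kappa n}\Big)r_t.$$
At $t=\lceil2\kappa\ln(8dn^2\kappa^2)\rceil$, the first recurrence gives $r_t\le(1+\frac1{2\kappa n})r_*$. The second then gives $r_{t+1}\le r_*$. Take $K=K_{t+1}$. ∎

**Lemma 6.** *Let $W\in\mathbb Q^{n\times d}$ vanish outside a nonempty set $K$ of at most $m$ rows, and let $a\in(0,1)$. We can generate a random list of $(2d/a)^{O(d)}$ subsets of $K$ with the following property. For any fixed $w=Wc$, set $S$ and number $\rho\ge\|w_{S^c}\|^2$, with probability at least $1/2$ some listed $H$ satisfies*
$$|H\setminus S|\le2am,\qquad\|w_{H^c}\|^2\le d^2\rho/a.$$
*A deterministic list of at most $(n+1)^d$ sets always contains such an $H$.*

*Proof.* Draw $r=\lceil(10d/a)^2\rceil$ independent uniform indices from $K$. For each linearly independent set $Y$ of sampled rows, list the set $H(Y)$ of rows that are not combinations of $Y$ with coefficients in $[-1,1]$.

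Call $i\in K$ *light* if $w_i^2\le\rho/(am)$. At most $am$ indices of $K\setminus S$ are not light. Let $Y$ be a maximum-volume basis of the sampled light rows. Outside $H(Y)$ we have $w_i^2\le d^2\rho/(am)$, which gives the norm bound. By Cramer's rule, $H(Y)$ contains no sampled light index.

Now fix at most $d$ positions in the sample and condition on the rows $Y'$ drawn there. If $H(Y')$ has more than $am$ light indices, the other draws miss all of them with probability at most $e^{-a(r-d)}$. By a union bound, $H(Y)$ has more than $am$ light indices with probability at most $(r+1)^de^{-a(r-d)}\le1/2$.

For the deterministic list, use all of $K$ as the sample. ∎

**Proof of Theorem 2.** We may assume $s<n$. Define $\theta$ by
$$1-(1-\delta)\theta=(1+\eta/2)\,k/s,$$
and let $\mu=1-\theta$. Then $\mu\ge\eta k/(2s)$, and the hypothesis gives $\theta-\epsilon\ge\eta k/(2s)$.

We construct a test for positive rational $\lambda\ge\lambda_{d+1}/\theta$. Whenever $\lambda<\mathrm{OPT}$, it finds a support of size at most $s$ and value at least $\lambda$.

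*Finding the heavy features.* Divide $A$ by $\lambda$ and let $G=I-A$, so that $x_*^TGx_*<0$. We need a set $T$ for which $G_T$ is not positive definite.

Choose a rational $n\times d$ matrix $U$ such that $UU^T$ is within $\mu/2$ in norm of the positive part of $A-\theta I$. Then $Q=G+UU^T$ satisfies $\frac\mu2I\preceq Q\preceq2I$, and
$$f_c(x)=x^TGx+\|U^Tx-c\|^2.$$
Compute $K$ from Lemma 5 with $\kappa=4/\mu$. The minimizer of $f_c$ on $K$ is $Wc$, for a rational matrix $W$ that we can compute. For the analysis, put
$$c=U^Tx_*,\qquad w=Wc,\qquad\rho=\|w-x_*\|^2.$$
Then $f_c(w)\le f_c(x_*)<0$, and $\rho\ge\|w_{S^c}\|^2$.

Apply Lemma 6 with $m=\max\{|K|,k\}$ and $a=\eta k/(6m)$. The algorithm tries every listed set. Consider a set $H$ that satisfies the lemma. It has $|H|\le(1+\eta/3)k<s$, so we are done unless $G_H\succ0$.

*Restoring the margin.* Let $y=x_*+\frac a8(w-x_*)$. Let $z$ equal $1$ on $S\cup H$, equal $a$ on the rest of $K$, and equal $0$ elsewhere. Then $\sum_iz_i\le k+3am=(1+\eta/2)k$. Strong convexity of $f_c$ and the definition of $z$ give
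$$y^TGy\le f_c(y)<-\frac a8\cdot\frac78\cdot\frac\mu2\,\rho,\qquad N_z(y)-\|y\|^2\le\frac{a\rho}{64}.$$
Let $\bar y=y_{H^c}$. Then $\|\bar y\|\le\|w_{H^c}\|+\sqrt\rho\le2d\sqrt{\rho/a}$, so $N_z(\bar y)\le4d^2\rho/a^2$. Also $N_z(\bar y)-\|\bar y\|^2=N_z(y)-\|y\|^2$. With $\gamma=a^3\mu/(256d^2)$ we conclude that
$$y^TGy+\mu\big(N_z(\bar y)-\|\bar y\|^2\big)<-\frac{a\mu\rho}{32}\le-2\gamma N_z(\bar y).\tag{7}$$

*Eliminating $H$.* Let $G'$ be the Schur complement of $G_H$ in $G$, and let $B=I-G'$. For a vector $\bar x$ on $H^c$, the number $\bar x^TG'\bar x$ is the minimum of $x^TGx$ over all extensions $x$ of $\bar x$. In particular $G'\preceq I$, so $B\succeq0$.

The matrix $B$ has at most $d$ eigenvalues above $\theta$. Otherwise the minimizing extensions would form a $(d+1)$-dimensional space on which $x^TGx<\mu\|\bar x\|^2\le\mu\|x\|^2$. That contradicts $\lambda_{d+1}(A)\le\theta$.

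By (7) and $\|\bar y\|^2\le N_z(\bar y)$,
$$\bar y^TB\bar y\ge\|\bar y\|^2-y^TGy>(1+2\gamma)\big(\theta\|\bar y\|^2+\mu N_z(\bar y)\big).$$
So $\bar y\ne0$, and Lemma 2 applies to $B$ with $k'=(1+\eta/2)k-|H|$. Its output $z'$ satisfies, by concavity and (2),
$$|H|+\sum_{i\notin H}p_\theta(z'_i)\le n\,p_\theta\big((1+\eta/2)\delta\big)\le(1+\eta/2)\,n\,p_\theta(\delta)=s.$$
Lemma 1 gives $T'\subseteq H^c$ with $|T'|\le s-|H|$ and $\lambda_1(B_{T'})\ge1$. Thus $G'_{T'}$ is not positive definite, and neither is $G_{H\cup T'}$. This completes the test. Its output can be verified in exact rational arithmetic.

*Reaching OPT.* Return to the original scale. Since $\lambda_{d+1}/\theta\le(1-\frac{\eta k}{2s})\mathrm{OPT}$, we can compute a positive rational in $[\lambda_{d+1}/\theta,\mathrm{OPT})$. Run the test there, and then bisect between that number and $\mathrm{tr}\,A$.

Values of supports are roots of integer polynomials of degree at most $n$ with $\mathrm{poly}(L)$-bit coefficients. Two distinct such roots differ by at least $2^{-\mathrm{poly}(L)}$ (Mahler, 1964). So after $\mathrm{poly}(L)$ tests, the last support found has value at least OPT. In the randomized version, we repeat each test $O(\log L)$ times.

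*Running time.* We have $1/a=O(\kappa d^2\eta^{-1}\log(\kappa n))$ and $\kappa\le8s/(\eta k)$. The deterministic list therefore gives time $(n/\eta)^{O(d)}\mathrm{poly}(L)$. The random list gives $\big(\frac{2ds}{\eta k}\log_2n\big)^{O(d)}\mathrm{poly}(L)$. The logarithm is absorbed by the inequality $(\ln n)^j\le j!\,n$. ∎

## C Hardness of Approximation

A *Smooth Label Cover* instance consists of a regular graph $(V,E)$ and a map $\pi_{ev}:[M]\to[M']$ for each endpoint $v$ of each edge $e$. A labeling $\ell:V\to[M]$ satisfies $e=uv$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$.

We use the following theorem of Guruswami et al. (2016), in the form of Briët et al. (2014, Theorem 2.1). For all $\zeta,\gamma>0$ there are constants $M,M'$, and a constant $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances (YES) from those in which every labeling satisfies less than a $\zeta$ fraction of the edges (NO). This holds for instances with three properties:

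- For every $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
- Every fiber of every $\pi_{ev}$ has size at most $t$.
- Any $\xi$ fraction of the vertices spans at least a $\xi^2/2$ fraction of the edges.

Call Euclidean vectors $(b_{v,i})$ *consistent* if, for all $e=uv$ and all $j$,
$$\sum_{i:\,\pi_{eu}(i)=j}b_{u,i}=\sum_{i:\,\pi_{ev}(i)=j}b_{v,i}.$$
The next lemma is the decoding argument of those papers, with vectors in place of scalars.

**Lemma 7.** *For every $\xi\in(0,1)$ there are $\zeta,\gamma$ such that the following holds on NO instances. For every consistent family, less than a $\xi$ fraction of the vertices have both $\max_i\|b_{v,i}\|\ge\xi$ and $\sum_i\|b_{v,i}\|^2\le\xi^{-2}$.*

*Proof.* Take $\zeta=\xi^{10}/1024$, and suppose the set $V'$ of such vertices has density at least $\xi$. For $v\in V'$, let $\Lambda_v$ and $\Lambda'_v$ contain the labels with $\|b_{v,i}\|\ge\xi/4$ and $\|b_{v,i}\|\ge\xi/(4t)$, respectively. Their sizes are at most $16/\xi^4$ and $16t^2/\xi^4$.

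Choose $\gamma$ with $\gamma(16t^2/\xi^4)^2\le\xi^2/4$. Then at least a $\xi^2/4$ fraction of all edges $e=uv$ lie inside $V'$ and have $\pi_{eu}$ injective on $\Lambda'_u$ and $\pi_{ev}$ injective on $\Lambda'_v$.

On such an edge, choose $i$ with $\|b_{u,i}\|\ge\xi$. The sum over its fiber has norm at least $3\xi/4$. The matching fiber at $v$ has at most one label in $\Lambda'_v$, and its other labels contribute norm at most $\xi/4$. So this fiber meets $\Lambda_v$.

Uniform labels from the sets $\Lambda_v$ therefore satisfy at least a $(\xi^2/4)(\xi^4/16)^2=\zeta$ fraction of the edges in expectation. This is a contradiction. ∎

The usual reduction assigns a block of coordinates to each vertex. A small support could then gain by concentrating on a few blocks. We prevent this by ensuring that almost no block has norm much above the average. Below, $\mathbb Ef$ denotes the average of the entries of $f\in\mathbb R^n$.

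**Lemma 8.** *Fix a rational $\delta\in(0,1)$ and $\nu>0$. Given a rational subspace $\mathcal F\subseteq\mathbb R^n$ orthogonal to $\mathbf 1$, it is NP-hard to distinguish:*

- *YES: $\mathbf 1_S-\delta\mathbf 1\in\mathcal F$ for some $S$ of size $\delta n$.*
- *NO: $\mathbb E[\mathbf 1_Tf]\le\big(J(|T|/n)+\nu\big)\sqrt{\mathbb Ef^2}$ for all $T$ and all $f\in\mathcal F$.*

*Proof.* Let $\xi>0$ be small, $K=\lceil\xi^{-2}\rceil$ and $r=2^K$. Choose the Label Cover parameters by applying Lemma 7 with $\xi/r$.

*Construction.* Consider the symmetric functions $b:(V\times[M])^r\to\mathbb R$. Write their values as $b(v,i,u,l)$, where $(v,i)$ is the first pair and $u\in V^{r-1}$, $l\in[M]^{r-1}$ describe the other pairs. Require that, for each $u$, the vectors $b(v,i,u,\cdot)$ be consistent. These conditions are linear in $b$.

A random *block* $\alpha$ consists of the following uniform choices:

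- a number $q\in\{2,4,\dots,2^K\}$ and a vertex $v$;
- a map $\chi:[M]\to[q]$;
- tuples $u_1,\dots,u_q\in V^{r-1}$.

Given $q$, these choices are independent. Put $b^\alpha(i,l)=b(v,i,u_{\chi(i)},l)$. Draw independent Bernoulli$(\delta)$ bits $\omega_{i,l}$, and define
$$f(\alpha,\omega)=\sum_{i,l}b^\alpha(i,l)\,\frac{\omega_{i,l}-\delta}{\sigma(\delta)}.$$
The probabilities of the points $(\alpha,\omega)$ have a common denominator that is polynomial in $|V|$. By repeating points, we obtain the uniform distribution on $n=\mathrm{poly}(|V|)$ points. Let $\mathcal F$ be the space of all such $f$. A basis can be computed in polynomial time, and $\mathbb Ef=0$ for all $f\in\mathcal F$.

*Completeness.* Let $b$ indicate that all $r$ pairs agree with a satisfying labeling. Each $b^\alpha$ is then a standard basis vector. So $\sigma(\delta)f+\delta$ is a 0/1 vector with average $\delta$.

*Soundness.* Let
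$$m(v,i,u)=\|b(v,i,u,\cdot)\|^2,\qquad D(v,u)=\sum_im(v,i,u).$$
The function $D$ is symmetric in its $r$ vertices. Also $\mathbb Ef^2=\mathbb E\|b^\alpha\|^2=\mathbb ED$, and we normalize this to 1.

Given $q$, call $(v,u)$ *bad* if $D(v,u)>\xi q$ or $\max_im(v,i,u)\ge\xi^2$. By Lemma 7, a uniform pair is bad with probability at most $\Pr[D>\xi q]+\xi/r$. Call a block bad if one of its pairs $(v,u_j)$ is bad. This has probability at most
$$\frac1K\sum_{j=1}^K2^j\Pr[D>\xi2^j]+\xi\le\frac{2\,\mathbb ED}{\xi K}+\xi\le3\xi.$$

Let $Z$ be the sum of $m(v,i,u_{\chi(i)})$ over those $i$ for which $(v,u_{\chi(i)})$ is not bad. On a good block, $\|b^\alpha\|^2=Z$ and $\|b^\alpha\|_\infty\le\xi$. Put $\tilde D=D\cdot\mathbf 1[D\le\xi q]$, and define
$$Z_1=\mathbb E_\chi Z,\qquad Z_2=\frac1q\sum_{j=1}^q\tilde D(v,u_j),\qquad Z_3=\mathbb E_u\tilde D(v,u).$$
Then $Z_1\le Z_2$, and all three have mean at most 1 given $q$. We bound three fluctuations.

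1. Given everything except $\chi$, the variable $Z$ is a sum of independent terms in $[0,\xi^2]$. So $\mathbb E(Z-Z_1)^2\le\xi^2$.
2. Given $(q,v)$, the variable $Z_2$ has mean $Z_3$ and is a sum of independent terms in $[0,\xi]$. So $\mathbb E(Z_2-Z_3)^2\le\xi$.
3. Given $q$, the centered projections of $\tilde D$ onto its $r$ vertices are orthogonal, and by symmetry they have equal variance. So $\mathrm{Var}(Z_3\mid q)\le\mathbb E[\tilde D^2\mid q]/r\le\xi q/r\le\xi$.

Together these give $\mathbb E(Z-1)_+\le3\sqrt\xi$.

A sum of independent centered variables $X_j$ with total variance $Z>0$ is within Wasserstein-1 distance $\sum_j\mathbb E|X_j|^3/Z$ of $\mathcal N(0,Z)$ (Goldstein, 2010). For $f$ on a good block, this distance is at most $\xi/\sigma(\delta)$. A standard Gaussian integrates to at most $J(p)$ over an event of probability $p$. So if $T$ has density $p_\alpha$ in a good block, then
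$$\mathbb E_\omega[\mathbf 1_Tf]\le\sqrt Z\,J(p_\alpha)+\frac\xi{\sigma(\delta)}\le J(p_\alpha)+(Z-1)_++\frac\xi{\sigma(\delta)}.$$
By Cauchy–Schwarz, the bad blocks contribute at most $\sqrt{3\xi}$. Since $J$ is concave,
$$\mathbb E[\mathbf 1_Tf]\le J(|T|/n)+5\sqrt\xi+\xi/\sigma(\delta).$$
Taking $\xi$ small enough finishes the proof. ∎

**Proof of Theorem 3.** Let $P$ be the orthogonal projector onto $\mathcal F$. Set $k=\delta n$ and
$$A=\tfrac1n\mathbf 1\mathbf 1^T+\tau P,\qquad\tau=\frac{\epsilon\delta}{1-(1-\delta)\epsilon}\in(0,1).$$

In the YES case, $\lambda_2=\tau$, and $\mathbf 1_S$ has Rayleigh quotient $\delta+\tau(1-\delta)=\tau/\epsilon$. This is optimal because $A\preceq\tau I+\frac{1-\tau}n\mathbf 1\mathbf 1^T$. So the instance has the prescribed values of $\delta$ and $\epsilon$.

In the NO case, let $|T|=pn$ and $\iota=J(p)+\nu$. Since $\mathrm{val}(T)$ is the maximum of $\|(A^{1/2}x)_T\|^2$ over unit $x$,
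$$\mathrm{val}(T)=\max_{\substack{a\in\mathbb R,\ f\in\mathcal F\\ a^2+\mathbb Ef^2=1}}\mathbb E\big[\mathbf 1_T(a+\sqrt\tau f)^2\big]\le\lambda_1\begin{pmatrix}p&\sqrt\tau\,\iota\\ \sqrt\tau\,\iota&\tau\end{pmatrix}.$$

For (a), we may take $p=\delta$, because val is monotone. When $\tau<\delta$, the right side is at most
$$\delta+\frac{\tau\iota^2}{\delta-\tau}=\frac\tau\epsilon-\tau\Big(1-\delta-\frac{\iota^2}{\delta-\tau}\Big).$$
The expression in parentheses tends to $\psi(\delta)>c$ as $\epsilon,\nu\to0$. So $\mathrm{val}(T)<(1-c\epsilon)\tau/\epsilon$ for small $\epsilon$ and $\nu$.

For (b), take $\nu=\delta$ and $p\le C\delta\le1/2$. The right side is at most
$$\max\{C\delta,\tau\}+\sqrt\tau\,\big(J(C\delta)+\delta\big).$$
Since $J(p)=O(p\sqrt{\log(1/p)})$, the ratio of this bound to $\tau/\epsilon$ tends to $\max\{C(1-\epsilon),\epsilon\}<\rho$ as $\delta\to0$.

In both parts, the value required on a YES instance is unattainable on a NO instance. Running a polynomial-time algorithm for its allotted time and checking its output would therefore distinguish the two cases. ∎

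## D A Gaussian Inequality

**Proof of Lemma 4.** By symmetry and continuity, it suffices to consider $z=1-\Phi(t)$ with $t\ge0$. Put
$$u=\sigma'(z),\qquad v=\frac1{2\sigma(z)}=\sqrt{1+u^2},\qquad w=v^2e^{-t^2/2},\qquad y=\beta_0t.$$
Then $\sigma''=-2v^3$, $J=\beta_0w/(2v^2)$, $J'=t$ and $J''=-1/J$.

The square $[-t,t]^2$ has Gaussian measure $(1-2z)^2=1-v^{-2}$. This lies between the measures of the inscribed disc and of the centered disc of equal area. Hence $t^2/2\le\ln v^2\le2t^2/\pi$, and consequently
$$1\le w\le v,\qquad\sqrt{\ln(1+u^2)}\le y\le\frac{2}{\sqrt\pi}\,u\le1.13\,u.\tag{8}$$
In particular $J/\sigma=\beta_0w/v\le\beta_0$, which is the first claim.

Differentiating twice gives
$$\Delta(\beta):=-\tfrac12\big[(\sigma-\beta J)^2\big]''=(v-\beta\beta_0w)\Big(v-\frac\beta{\beta_0w}\Big)-(u-\beta t)^2.$$
This has the form $1-C\beta+(1-t^2)\beta^2$ with $C$ independent of $\beta$. So $\Delta(\beta)/\beta$ is nonincreasing on $(0,1]$, and it suffices to show that
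$$\Delta(\beta_0)=\Big(v-\frac2\pi w\Big)\Big(v-\frac1w\Big)-(u-y)^2\ge0.$$

*Case 1: $y\ge0.59u$.* By (8), $(u-y)^2\le0.17u^2$. The product is at least
$$(1-2/\pi)\,v(v-1)\ge(1-2/\pi)\,u^2/2\ge0.18u^2.$$

*Case 2: $y<0.59u$.* By (8), $\ln(1+u^2)/u^2<0.35<(\ln6)/5$. Since $\ln(1+x)/x$ is decreasing, $u^2>5$. Hence $y>\sqrt{\ln6}>4/\pi$.

The number $J/z-t$ is the mean of the density proportional to $e^{-x^2/2-tx}$ on $x>0$. This mean decreases in $t$, so it is at most $\beta_0$. Also $J/(1-z)\le\beta_0$. Thus
$$2\beta_0w=\frac Jz+\frac J{1-z}\le t+2\beta_0,$$
which gives $\frac2\pi w\le\frac y2+\frac2\pi\le y$. Since $1/w\le1\le y$ as well, both factors of the product are at least $u-y>0$. ∎
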